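# Agnostic Metanetworks Are Probing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that learns from implicit neural representations (INRs) can evaluate each INR at chosen coordinates, or it can pass messages over the INR's weights. A model of the first kind, a probing model, cannot tell apart two parameterizations of one signal. We prove the converse for the second kind, metanetworks. A map on signals is computed by a parameterization-agnostic metanetwork that sends $k$ words per neuron if and only if it is computed from $k$ evaluations of the signal. The result comes from a compiler that rewrites any finite-precision INR as an equivalent ReLU network of polynomial size. On the compiled network, every such metanetwork, agnostic or not, can be simulated with $(1+\delta)k$ evaluations. No computational assumption is used, so query lower bounds transfer directly to weight-space learning.

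## 1 Introduction

An implicit neural representation stores a signal as a network that maps coordinates to values. One signal has many such representations. Wang and Golland [1] argued that a model trained on INRs should not depend on which one it receives. Their INR-Net achieves this by treating its input as a black box and evaluating it on a point set.

However, much of the field has since taken another route. Metanetworks process the weights directly, passing features between neighboring neurons [2–6]. They can imitate a forward pass, and they also see every parameter. One might therefore hope that a well-designed metanetwork could be agnostic and still extract far more than a few evaluations reveal. Universality theorems for the two approaches [7, 8] do not decide this, because they do not compare their costs.

In this paper we show that this is impossible. An agnostic metanetwork that sends $k$ words per neuron is exactly a probing model with $k$ probes, at every resolution and whatever computation it performs within each weight matrix. Black-box access, a design choice in [1], is forced by the invariance that motivated it.

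Our contributions are:

- We characterize the maps computed by agnostic metanetworks, with an exact rate of one probe per word. A single pass over the weights corresponds to non-adaptive sampling, the kind of access used by INR-Nets.
- We construct a function-preserving reparameterization of polynomial size that turns any finite-precision INR into a black box for metanetworks.
- We show that the reduction to probing persists, up to a constant factor, on constant-depth INRs with a near-linear number of parameters in the number of pixels.
- We derive lower bounds for integration, max pooling and INR editing.

## 2 Related Work

**Learning on implicit neural datasets** Permutation-equivariant layers [2, 3] and graph metanetworks [4–6] build in particular symmetries of weight space. Probing methods [1, 9] respect all function-preserving changes at once, and are competitive on INR benchmarks [8]. Dayan et al. [7] prove universality results for weight-space networks. Sarangi et al. [8] show that $2P+1$ probes identify an analytic network with $P$ parameters. That count grows with the INR, whereas ours depends only on the metanetwork. Metanetworks are known to simulate forward passes [2, 4]. To our knowledge no converse was known.

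**Communication and queries** Loukas [10] used communication bounds to limit graph neural networks. Lifting theorems convert communication protocols into query algorithms [11–13]. Applied directly to a signal, they need inputs longer than its full table of values, and they lose a constant factor. Our Lemmas 3 and 4 follow the argument of Göös, Pitassi and Watson [12], adapted to entries of many bits and to a leading constant of $1+o(1)$. Property 3 is an application of Chattopadhyay et al. [13].

**Obfuscation** Barak et al. [14] showed that circuits cannot in general be turned into black boxes for efficient algorithms. They also asked whether code helps to decide properties of the computed function (see also [15]). We limit communication instead of time, and we bound only the queries of the simulator, as in virtual grey-box obfuscation [16]. The table in Section 4.1 uses the idea of the stateless-token obfuscator of Goyal et al. [17], with random tables on logarithmically short inputs in place of cryptographic primitives. Obfuscation with leaky hardware [18] is related in spirit. Our compiled object is an ordinary deterministic network with no trusted component.

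## 3 Principles of Agnostic Metanetworks

We define the two kinds of model and then state three properties. Logarithms are in base 2.

### 3.1 Preliminaries

A *word* is an element of $\Sigma=\{0,\dots,2^b-1\}$. A point of $[0,1]^d$ is specified by $n$ binary digits in total. A *signal* is a map $F:\{0,1\}^n\to\Sigma$, or equivalently a step function in $L^2([0,1]^d)$.

An *INR* is a fully connected ReLU network with affine maps $\theta=(\theta_1,\dots,\theta_L)$ in which every neuron takes values in $\Sigma$ on all inputs in $\{0,1\}^n$. Its *architecture* is its list of widths $w_0=n,w_1,\dots,w_L=1$, and its signal is $F_\theta$. Other types of INR enter in Section 3.2.

**Definition 1 (Probing model)** A probing model with $q$ probes is a randomized algorithm that evaluates $F$ at no more than $q$ points and returns an output. It is *non-adaptive* if it chooses all points before seeing any value. Its computation is unrestricted.

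**Definition 2 (Metanetwork)** For each architecture, a metanetwork specifies a protocol among $L$ agents, where agent $j$ holds $\theta_j$. The agents share random bits and have unrestricted computation. The order, senders and lengths of messages are fixed by the architecture, and agent $L$ returns the output. The metanetwork has *bandwidth* $k$ if, over the whole run:

1. agents $j$ and $j+1$ exchange at most $kw_j$ words;
2. each agent other than the first and last broadcasts at most $k$ words to all agents.

The first and last agents may broadcast without limit. The metanetwork is *one-pass* if, for each $j$, agent $j$ sends all its messages before agent $j+1$ sends any.

This definition covers the equivariant layers of [2, 3] and the message-passing networks of [4–6], when they are run in finite precision. In these models, agent $j$ keeps the features of the entries of $\theta_j$. Adjacent matrices interact through one feature vector per shared neuron, such as a row sum or an aggregated message. Distant matrices interact through pooled features. With $c$ one-word channels and $r$ rounds, the bandwidth is $O(cr)$.

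Following Property 1 of [1], a metanetwork is *agnostic* if its output distribution on an INR $\theta$ depends only on $F_\theta$.

**Property 1 (Equivalence to Probing)** *Let $n,b,k\ge1$, and let $\mathcal R$ assign to each signal a distribution on a fixed finite set. An agnostic metanetwork of bandwidth $k$ computes $\mathcal R$ if and only if a probing model with $k$ probes computes $\mathcal R$. The same equivalence holds between one-pass metanetworks and non-adaptive probing models.*

Appendix B.2 derives this from the next property, which assumes no agnosticism and controls the size of the INRs involved.

### 3.2 Reparameterization

A *computation graph* $\Gamma$ has $n$ input nodes at level 0 and $s$ gates in levels $1,\dots,D$. Each gate has two parents, possibly equal, in the previous level. Level $D$ consists of the output gate, and every node has a path to it. A *program* on $\Gamma$ assigns a function $\tau_g:\Sigma^2\to\Sigma$ to each gate, and thereby computes a signal.

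Any finite-precision INR, such as a SIREN or a hash grid, is a program. Its graph is the circuit of its evaluation routine, with copy gates inserted to make it levelled. Its weights are stored in constant gates.

**Property 2 (Black-Box Reparameterization)** *Fix $\Gamma$, an integer $k\ge1$, and $\delta,\epsilon\in(0,1]$. There is an architecture of depth $O(D+n+\log(1/\delta))$ with*
$$\left(\frac{2^b k s}{\delta\epsilon}\right)^{O(1/\delta^2)}$$
*parameters, and a randomized compiler from programs on $\Gamma$ to INRs $\theta$ of this architecture, such that:*

*(a) $F_\theta$ always equals the signal $F$ of the program.*

*(b) For every metanetwork of bandwidth $k$ there is a probing model with at most $(1+\delta)k$ probes that simulates it. That is, for every program on $\Gamma$, the output of the metanetwork on the random $\theta$ and the output of the probing model on $F$ are within total variation distance $\epsilon$. If the metanetwork is one-pass, the probing model is non-adaptive.*

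For fixed $\delta$ and $b$ the size is polynomial in $s$, $k$ and $1/\epsilon$, even though the signal has $2^n$ values. Section 4 gives the compiler and Appendix B.1 the proof. In outline:

1. Encode the program in a random table of polynomial size. An algorithm that reads $Q$ cells learns no more than it could from about $Q/s$ probes.
2. Hide each cell in a long row of random entries, and store a pointer to the true one. Put pointers and rows in alternating blocks of the network.
3. A metanetwork becomes a protocol between a player holding the pointers and a player holding the rows. Such a protocol can be simulated by reading about one cell per pointer length of communication.
4. The layers between blocks are only just wide enough for the roughly $s$ pointers of one evaluation. Bandwidth $k$ therefore buys about $ks$ cells, or $k$ probes.

### 3.3 Compact INRs

For signals small enough to be stored pixel by pixel, very little overparameterization is needed. A *task* assigns a set of acceptable outputs to each signal.

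**Property 3 (Compact INRs)** *Fix $b$, let $n$ be even and sufficiently large, and let $R=2^n$. There is an architecture of constant depth with $O(R\log R)$ parameters for which the following holds. If a metanetwork of bandwidth $k\ge 1$ solves a task with probability at least $3/4$ on every INR of this architecture, then $O(k)$ probes solve it with probability at least $2/3$ on every signal. If each agent $j$ may broadcast $k(w_{j-1}+w_j)$ words, then $O(k\sqrt R)$ probes suffice.*

The last case allows all neurons to communicate with each other, as in transformers whose tokens are neurons [5]. The proof is in Appendix B.3.

## 4 Design of the Compiler

Let $t=\lceil20/\delta\rceil$. We first arrange that $s\ge tn^2$. To do so, add a level of $O(tn^2)$ copies of the output, and merge them by a binary tree of gates that return their first argument. From now on $s$ and $D$ refer to the padded graph. Set
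$$\lambda=\left\lceil 2\log\frac{20\,t\,k\,s\,2^b}{\epsilon}\right\rceil,\qquad \ell=4t\lambda,\qquad \mu=3t\ell .\tag{1}$$

### 4.1 Encoding a Program as a Table

Each evaluation receives an identifier $u$ computed from its input. Its intermediate values are replaced by random labels that are valid only for that identifier.

Write $\mathbb B=\{0,1\}^\lambda$. The compiler draws the following independently and uniformly:

- a *hash* $H:\{1,\dots,n\}\times\mathbb B\times\{0,1\}\to\mathbb B$;
- *tags* $A:\{0,\dots,n-1\}\times\mathbb B\times\mathbb B\to\mathbb B$;
- *labels*, given by an injection $K_{u,g}:\Sigma\to\mathbb B$ for each $u\in\mathbb B$ and each node $g$ other than the output.

Input nodes are named $1,\dots,n$. For the output gate, $K_{u,g}(\sigma)$ is $\sigma$ itself.

The table $T$ has three kinds of cell. Each holds $2\lambda$ bits, padded with zeros, and invalid cells hold zero. Below, $u,v,a,\kappa',\kappa''\in\mathbb B$ and $\xi\in\{0,1\}$.

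- $\mathrm{Hash}(i,v,\xi)$ holds $H(i,v,\xi)$.
- $\mathrm{Open}(i,u,v,\xi,a)$ is valid if $i=n$ and $H(n,v,\xi)=u$, or if $i<n$ and $a=A(i,u,H(i,v,\xi))$. It then holds $\big(A(i-1,u,v),\,K_{u,i}(\xi)\big)$.
- $\mathrm{Gate}(g,u,\kappa',\kappa'')$, for a gate $g$ with parents $g',g''$, is valid if $\kappa'=K_{u,g'}(\sigma')$ and $\kappa''=K_{u,g''}(\sigma'')$ for some $\sigma',\sigma''$. It then holds $K_{u,g}(\tau_g(\sigma',\sigma''))$.

The number of cells is $N\le5s2^{3\lambda}\le2^{4\lambda}$.

**Algorithm 1** Evaluating the signal through the table

> **Input:** $x\in\{0,1\}^n$. Set $v_0\leftarrow0$ and $a_n\leftarrow0$.
>
> 1. **for** $i=1,\dots,n$: $\;v_i\leftarrow\mathrm{Hash}(i,v_{i-1},x_i)$. Then set $u\leftarrow v_n$.
> 2. **for** $i=n,\dots,1$: $\;(a_{i-1},\kappa_i)\leftarrow\mathrm{Open}(i,u,v_{i-1},x_i,a_i)$.
> 3. **for** each level $1,\dots,D$, in parallel over its gates $g$: $\;\kappa_g\leftarrow\mathrm{Gate}(g,u,\kappa_{g'},\kappa_{g''})$.
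>
> **Output:** the label of the output gate.

By induction, $a_i=A(i,u,v_i)$ for $i<n$, every cell read is valid, and $\kappa_g$ is the label of the value of $g$ on input $x$. So the algorithm returns $F(x)$ for every choice of $H$, $A$ and $K$.

We call each of the $2n+D$ iterations a *stage*. Each cell can be read in only one stage. In steps 1 and 2, the *state* kept between stages consists of $x$, the $v_i$, the current tag and the input labels. This is at most $4n\lambda$ bits. In step 3 the state consists of $u$ and the labels of the latest level. The final state is the word $F(x)$.

### 4.2 Storing the Table in Weights

For each cell $c$, the compiler draws a uniform *pointer* $X_c\in\{0,1\}^\mu$. It also draws a *row* $(Y_{c,\alpha})_{\alpha\in\{0,1\}^\mu}$ of $2\lambda$-bit entries, uniform subject to
$$Y_{c,X_c}=T_c .\tag{2}$$

Each stage becomes two consecutive blocks of the network.

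- The *pointer block* copies the state and appends $X_c$ for each cell $c$ that the stage reads.
- The *row block* uses the state and these pointers to look up the entries $Y_{c,X_c}$, and returns the new state.

The layers at the two ends of each block are called *interfaces*. They store their bits $b$ to a neuron, except that the first interface is a copy of the input layer. The first and last affine maps of the network are identities.

Each output bit of a block depends on at most $3\lambda+1+\mu$ input bits. Lemma 1 therefore realizes each block with three affine maps. The weights of pointer blocks depend only on $X$, and those of row blocks depend only on $Y$.

## 5 Analysis

**Lower bounds** Deciding whether a signal with $R$ pixels vanishes takes $\Omega(R)$ probes. By Property 3, global max pooling therefore needs bandwidth $\Omega(R)$, which is within a logarithmic factor of the number of weights. It needs $\Omega(\sqrt R)$ words per neuron even when all neurons communicate. Estimating the mean of a binary signal to accuracy $\gamma\le1/8$ takes $\Omega(\min\{R,\gamma^{-2}\})$ probes [19]. The same bound then holds for bandwidth, so metanetworks do not improve on the Monte Carlo rate.

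**Models that are not agnostic** Take any distribution of labeled programs on $\Gamma$ and pass it through the compiler. Signals and labels are unchanged. By Property 2, the accuracy of any metanetwork of bandwidth $k$ on the new dataset is at most $\epsilon$ above the best accuracy with $(1+\delta)k$ probes. This holds even if the metanetwork is trained on compiled INRs.

**INR-valued outputs** In editing tasks, each agent outputs a new version of its own matrix. Suppose the result is always an INR with signal $\mathcal T[F_\theta]$. Evaluating it at one point costs one more word per neuron. By Property 1, each value of $\mathcal T[F]$ is then computed from $k+1$ probes of $F$.

**Uniform width** One can pad all hidden layers to the same width with neurons whose weights and biases are zero. A permutation-equivariant metanetwork without neuron identifiers sends identical messages through all padding neurons of a layer. They therefore count as one neuron per interface. The count in (6) leaves room for this, so Property 2(b) also holds for these metanetworks on the padded INRs.

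## 6 Discussion and Limitations

**Computation and sampling** We bound the number of probes, and not the time needed to choose or process them. In the non-adaptive case, the probes form a random point set that depends on the metanetwork. It need not have low discrepancy.

**Restricted datasets** On INRs from one training pipeline, a metanetwork may gain by exploiting the parameterization. Our results show that such a gain does not survive function-preserving changes of weights.

**Scope** The polynomial in Property 2 has a large exponent. Some growth with $k$ is necessary, since a metanetwork can collect an entire INR whose description fits in $k$ words. Our results assume messages of finite precision, and they do not cover global attention between individual weights.

## 7 Conclusion

For models that pass messages over weights, being agnostic to parameterization is the same as treating the INR as a black box. Each word sent per neuron is worth one evaluation of the signal. The bandwidth that these models need for a task is therefore its query complexity.

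# Appendix

Appendix A recalls two-party protocols and states the lifting theorem used for Property 3. Appendix B contains the proofs. Those of Properties 1 and 2 are self-contained.

## A Two-party protocols

In a deterministic protocol, Alice holds $X$ and Bob holds $Y$. Each bit sent is a function of the sender's input and the earlier bits, and the sequence of bits is the *transcript*. The inputs that produce a given partial transcript form a *rectangle* $\mathcal X\times\mathcal Y$.

**Theorem A (Chattopadhyay et al. [13], for the inner product)** *There is a constant $c$ such that the following holds for all large $M$, with $\beta=\lceil c\log M\rceil$. Assign a set of acceptable outputs to each $z\in\{0,1\}^M$. Give Alice and Bob $U,V\in(\{0,1\}^\beta)^M$, and let $z_i=\langle U_i,V_i\rangle \bmod 2$. Suppose a public-coin protocol of $C$ bits gives an output acceptable for $z$ with probability at least $3/4$, for all $U,V$. Then a randomized algorithm that reads $O(C/\beta+1)$ bits of $z$ does so with probability at least $2/3$, for all $z$.*

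## B Proofs

### B.1 Proof of Property 2 (Black-Box Reparameterization)

**Lemma 1 (Blocks)** *Suppose each output bit of a map $\Sigma^w\to\Sigma^{w'}$ depends on a prescribed set of at most $r$ input bits. Then the map is computed by a ReLU network with two hidden layers, of widths $w2^b$ and at most $w'b2^r$, whose activations lie in $\Sigma$. The widths depend only on $w$ and the prescribed sets.*

**Proof:** The first layer contains $\mathrm{ReLU}(a-j)$ for each input word $a$ and each $j\in\Sigma$. Every function of $a\in\Sigma$, and in particular each of its bits, is an affine combination of these.

For each output bit and each assignment to its prescribed set, the second layer contains $\mathrm{ReLU}(1-\Delta)$, where $\Delta$ counts the input bits that disagree with the assignment. This neuron is the indicator of the assignment. The output words are linear combinations of these indicators. $\square$

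Lemma 1 and (2) give part (a). The depth is $6(2n+D)+2$, and the number of parameters is $s^{O(1)}2^{O(\mu)}$. These are the stated bounds. For part (b), we first pass from table reads to probes, and then from communication to table reads.

**Lemma 2 (From reads to probes)** *Suppose a randomized algorithm reads at most $Q$ cells of the table, whatever their contents. Then there is a probing model with at most $Q/(s-1)$ probes whose output, for every program on $\Gamma$, is within distance*
$$(Q^2+4Q2^b)\,2^{-\lambda}$$
*of the algorithm's output on the random table $T$. If the algorithm always reads cells of the output gate after all other cells, the probing model is non-adaptive.*

**Proof:** We may assume that no cell is read twice. Call an entry $A(i,u,v)$ or $K_{u,g}(\sigma)$ *issued* once it has been returned by an accepted read. The *strict oracle* answers as $T$ does, with one change. It accepts a read only if the entries of $A$ or $K$ that make the cell valid were issued earlier. Otherwise it returns zero.

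Run the algorithm with the strict oracle, sampling each entry when it is first needed. Condition on everything sampled so far. An unissued tag is uniform. An unissued label is uniform among the strings that are not already issued labels of the same pair $(u,g)$.

The table differs from the strict oracle on the next read only if a presented tag or label equals an unissued entry against which it is checked. This has probability at most
$$\frac{2\cdot2^b}{2^\lambda-2^b}\le4\cdot2^{b-\lambda}.$$
So the runs with $T$ and with the strict oracle are within distance $4Q2^{b-\lambda}$.

The strict run uses $H$ on at most $Q$ arguments. Two of them have the same value with probability at most $Q^22^{-\lambda}$. Consider the run before any such collision, and fix $u$.

We claim that for each $i$, all accepted reads $\mathrm{Open}(i,u,v,\xi,\cdot)$ have the same pair $(v,\xi)$. For $i=n$ this holds because they all satisfy $H(n,v,\xi)=u$. For $i<n$, the tag $A(i,u,H(i,v,\xi))$ must have been issued. So $H(i,v,\xi)$ equals the string $v$ of an accepted read with index $i+1$. That string is unique by downward induction, and the absence of collisions then determines $(v,\xi)$.

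Write $x_i(u)$ for this unique bit $\xi$, when it exists. By induction on levels, at most one label is issued for each pair $(u,g)$. It is issued only after labels have been issued for all ancestors of $g$ under $u$, and it encodes the value of $g$ on the bits $x_i(u)$. Unless $g$ is the output gate, this single label is a fresh uniform string, whichever value it encodes.

The probing model can therefore imitate the strict oracle without knowing the program. It samples $H$ and $A$ itself, uses one uniform string as the label of each pair $(u,g)$, and stops at a collision. When it accepts a read of the output gate, all of $x(u)$ is defined, and it answers by probing $F(x(u))$.

Call $u$ *ready* if labels have been issued under $u$ for both parents of the output gate. Only ready identifiers cause a probe. Each of them accounts for $s-1$ distinct reads, one for every other gate, so there are at most $Q/(s-1)$ of them.

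If reads of the output gate come last, the ready identifiers are all known before any probe is needed. The model then probes all their points at once. $\square$

For the next two lemmas, let $G=\{0,1\}^e$, let $X\in(\{0,1\}^\mu)^N$, and let $Y$ consist of $N$ rows of $2^\mu$ entries in $G$. Put $Z_i=Y_{i,X_i}$.

**Definition 3 (Spread set)** A nonempty set $\mathcal X$ of pointer vectors is *$h$-spread on* $J\subseteq\{1,\dots,N\}$ if its coordinates outside $J$ are constant, and a uniform $X\in\mathcal X$ satisfies $\Pr[X_I=\alpha]\le2^{-h|I|}$ for all $I\subseteq J$ and all $\alpha$.

The *density* of a set $\mathcal Y$ is the fraction of all $Y$ that it contains.

**Lemma 3 (Uniformity)** *Let $p\ge1$ be an integer and $0<\eta\le1$, with $2^\ell\ge128p(N2^e/\eta)^2$. Suppose $\mathcal X$ is $\ell$-spread on $J$ and $\mathcal Y$ has density at least $2^{-2p}$. Then for uniform $(X,Y)\in\mathcal X\times\mathcal Y$ and every $z\in G^N$,*
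$$\left|\,2^{e|J|}\Pr[Z_J=z_J]-1\right|\le\eta .$$

**Proof:** Let $\chi=\prod_{i\in I}\chi_i$ be a character of $G^J$, where $|I|=r\ge1$ and each $\chi_i:G\to\{\pm1\}$ is nontrivial. Put
$$\psi(y)=\mathbb E_X\prod_{i\in I}\chi_i(y_{i,X_i}).$$

Expand $\psi(y)^{2p}$ using independent copies $X^1,\dots,X^{2p}$, and average over all $y$. Each term has absolute value at most one. It vanishes if, for some $i\in I$, some value occurs only once among $X_i^1,\dots,X_i^{2p}$. Otherwise there are at least $pr$ pairs $(i,j)$ such that $X^j_i\in\{X_i^1,\dots,X_i^{j-1}\}$.

There are at most $2^{2pr}$ sets of $pr$ pairs. Reveal the copies in order. By spreadness, all pairs in a given set are repetitions with probability at most $(2p2^{-\ell})^{pr}$. Hence
$$\mathbb E_y\,\psi(y)^{2p}\le(8p2^{-\ell})^{pr}.$$

Restricting to $\mathcal Y$ increases this moment by a factor of at most $2^{2p}$. By Jensen's inequality,
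$$|\mathbb E\,\chi(Z_J)|\le2(8p2^{-\ell})^{r/2}\le2\left(\frac{\eta}{4N2^e}\right)^r .$$

At most $(N2^e)^r$ characters have support of size $r$. Fourier inversion bounds the deviation by $2\sum_{r\ge1}(\eta/4)^r\le\eta$. $\square$

**Lemma 4 (From communication to reads)** *Let $C\ge1$, $\mu>3\ell$ and $0<\eta\le1/3$, and suppose*
$$2^\ell\ge128\,(C+eN+2\ell)\,(N2^e/\eta)^2.\tag{3}$$
*For every deterministic protocol of $C$ bits there is a randomized algorithm that, given any $z\in G^N$, reads at most*
$$\left\lceil\frac C\ell\right\rceil\frac{\ell+2\log(1/\eta)}{\mu-3\ell}\tag{4}$$
*entries of $z$. Its output is within distance $8\eta C$ of the transcript on a uniform input $(X,Y)$ with $Z=z$.*

*Suppose further that the protocol has two phases, the first of length divisible by $\ell$. Suppose the first uses only pointers and rows with indices outside a set $E$, and the second only those in $E$. Then the algorithm can be chosen to read entries in $E$ after all others.*

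**Proof:** Put $p=C+eN+2\ell$. Divide the transcript into $\lceil C/\ell\rceil$ chunks of $\ell$ bits, padding the last with zeros.

*The algorithm.* It maintains a rectangle $\mathcal X\times\mathcal Y$ and the set $J$ of unread indices. Between chunks, $\mathcal X$ is $3\ell$-spread on $J$, and $Z_i=z_i$ holds on the whole rectangle for each $i\notin J$. It starts with all inputs and all indices. For each chunk it does the following.

1. Sample the chunk as if the input were uniform on $\mathcal X\times\mathcal Y$. Let $\mathcal X'\times\mathcal Y'$ be the resulting subrectangle. Abort if this outcome had probability less than $\eta2^{-\ell}$.

2. Partition $\mathcal X'$ by a fixed greedy rule. While the remainder $\mathcal W$ is nonempty, take an inclusion-maximal $I\subseteq J$, possibly empty, for which some $\alpha$ satisfies
$$\Pr_{X\in\mathcal W}[X_I=\alpha]\ge2^{-3\ell|I|},$$
and remove the part $\{X\in\mathcal W:X_I=\alpha\}$. Then choose one part with probability proportional to its size. Abort if it was removed from a remainder with $|\mathcal W|<\eta|\mathcal X'|$.

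3. For the $(I,\alpha)$ of the chosen part, read $z_I$. Let $\mathcal X$ be this part, remove $I$ from $J$, and set
$$\mathcal Y=\{Y\in\mathcal Y':Y_{i,\alpha_i}=z_i\text{ for all }i\in I\}.$$
Abort if $\mathcal Y$ is empty.

By maximality of $I$, the new $\mathcal X$ is $3\ell$-spread on the new $J$. At the end, the algorithm outputs the sampled chunks.

*Number of reads.* The quantity $\mu|J|-\log|\mathcal X|$ starts at zero and is never negative. A chunk that reaches step 3 increases it by at most
$$\ell+2\log(1/\eta)-(\mu-3\ell)|I|.$$
Summing over chunks gives (4).

*Accuracy.* In the *real process*, draw $(X,Y)$ once, uniformly subject to $Z=z$. Let this input determine every chunk and every part, with no aborts. Given the history of this process, the input is uniform on the intersection of the current rectangle with $\{Z_J=z_J\}$.

We first bound the chance that $\mathcal Y$ becomes small in the real process. Given $X$, the input $Y$ is uniform on a set of density $2^{-eN}$. The final set $\mathcal Y$ contains $Y$, and given $X$ it is determined by the transcript, which has at most $2^C$ values. The sets $\mathcal Y$ only shrink. Hence their density ever falls below $2^{-p}$ with probability at most
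$$2^{C}\,2^{-p}\,2^{eN}=2^{-2\ell}\le\eta .$$

Now suppose the two processes agree at the start of a chunk, and $\mathcal Y$ has density at least $2^{-p}$. Consider any subrectangle of relative size $\pi\ge2^{-2\ell}$. Its first factor is $\ell$-spread on $J$, and its second has density at least $2^{-p-2\ell}\ge2^{-2p}$. Lemma 3 applies both to it and to the current rectangle. Its conditional probability in the real process therefore lies in
$$\left[\frac{1-\eta}{1+\eta}\,\pi,\ \frac{1+\eta}{1-\eta}\,\pi\right].\tag{5}$$

In step 1, the outcomes that do not abort have total probability at least $1-\eta$. By (3), each has relative size at least $\eta2^{-\ell}\ge2^{1-2\ell}$. By (5), the processes can be coupled to choose the same such outcome, except with probability $3\eta$.

For step 2, let $\mathcal S\subseteq\mathcal X'$ contain at least half of $\mathcal X'$. Both $\mathcal S\times\mathcal Y'$ and $\mathcal X'\times\mathcal Y'$ have relative size at least $2^{-2\ell}$, so Lemma 3 applies to both. Given the chunk, the real probability of $X\in\mathcal S$ is thus within $3\eta$ of $|\mathcal S|/|\mathcal X'|$. By taking complements, this holds for every $\mathcal S\subseteq\mathcal X'$.

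The processes can therefore be coupled to choose the same part, except with probability $3\eta$. The parts that cause an abort together contain less than an $\eta$ fraction of $\mathcal X'$. Step 3 is deterministic, and it cannot abort while the processes agree, since $\mathcal Y$ contains the real input.

The total error is at most $7\eta\lceil C/\ell\rceil+\eta\le8\eta C$.

*Two phases.* In step 2, take $I$ maximal among subsets of the unread indices of the current phase. The set $\mathcal X$ is then always a product of a set of coordinates in $E$ and a set of coordinates outside $E$. Only the factor of the current phase changes, and step 2 makes that factor spread again. A product of spread sets is spread, so the rest of the proof is unchanged. $\square$

**Proof of Property 2(b):** Fix the shared random bits of the metanetwork. The probing model can sample them itself, so it suffices to treat each fixed value.

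*A two-party protocol.* Alice holds $X$ and simulates the agents of the pointer blocks. Bob holds $Y$ and simulates the agents of the row blocks. They announce every message that their agents send across an interface, and every broadcast of their agents.

The first and last agents have known weights, and everything they receive from the other agents is announced. Their messages, including their unlimited broadcasts, are therefore functions of the transcript so far. Each player thus knows the full view of each of their agents, and the output is a function of the transcript.

*Its length.* The protocol uses at most $kb$ bits per interface neuron and $kb$ bits per broadcasting agent of a block. The table bounds the contributions to its length divided by $k$, using $n^2\le s$, $D\le s$ and $b\le\lambda$.

| Source | Bits |
|---|---|
| Pointers, one per read of Algorithm 1 | $(s+2n)\mu$ |
| States in the first $4n+2$ interfaces, at most $4n\lambda$ each | $24s\lambda$ |
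| States of levels $1,\dots,D$, each in at most two interfaces | $4s\lambda$ |
| Rounding to whole words in $4n+2D+1$ interfaces | $7s\lambda$ |
| One spare neuron per interface (Section 5) | $7s\lambda$ |
| Broadcasts of six agents per stage | $18s\lambda$ |

Allowing $\ell$ further bits of padding, we may take
$$C=k\big((s+2n)\mu+60s\lambda\big)+\ell .\tag{6}$$
Since $s\ge tn^2$, $\mu=12t^2\lambda$ and $t\ge20$, we have $C+\ell\le(1+3/t)\,ks\mu$.

*From the protocol to reads.* Apply Lemma 4 with $e=2\lambda$ and $\eta=2^{-2\lambda}$. By (1), both $C$ and $2\ell$ are at most $\lambda2^\lambda$. Also $N\le2^{4\lambda}$. The right side of (3) is therefore at most
$$512\lambda2^{4\lambda}\cdot2^{16\lambda}\le2^{22\lambda}\le2^\ell .$$

Given $T$, the compiler's pair $(X,Y)$ is uniform subject to $Z=T$. Lemma 4 thus simulates the metanetwork with error
$$8\eta C\le192\,kst^2\lambda\,2^{-2\lambda}\le\epsilon/2 .$$
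By (4), the number of cells of $T$ that it reads is at most
$$\frac{(C+\ell)(1+1/t)}{\mu(1-1/t)}\le(1+6/t)\,ks=:Q .$$

*From reads to probes.* Since $Q\le2ks$, the error in Lemma 2 is at most $\epsilon/2$ by (1). Since $s\ge t$, the number of probes is at most
$$\frac{Q}{s-1}\le\frac{1+6/t}{1-1/t}\,k\le(1+8/t)\,k\le(1+\delta)k .$$
Neither simulation depends on the program.

*One pass.* Let $E$ be the set of cells of the output gate. The two blocks of the last stage depend only on pointers and rows in $E$, and no other block depends on these. In a one-pass metanetwork, their agents speak after those of all other blocks. Pad the earlier part of the transcript to a multiple of $\ell$, as (6) allows. The final clauses of Lemmas 4 and 2 then give a non-adaptive probing model. $\square$

### B.2 Proof of Property 1 (Equivalence to Probing)

**From probes to a metanetwork.** Use the shared random bits as those of the probing model. For each probe, agent 1 chooses the point, and each agent passes the activations of its layer to the next. This costs one word per neuron. Agent $L$ broadcasts the value, so that agent 1 can choose the next point. The bandwidth is $k$, and the metanetwork is agnostic. Non-adaptive probes can all be evaluated in one pass.

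**From a metanetwork to probes.** Let $\Gamma$ be a levelled graph that selects one of $2^n$ constant gates according to the input. Every signal has a program on $\Gamma$.

Apply Property 2 with $\delta=1/(2k)$. Since the metanetwork is agnostic, its output on the compiled INR has distribution $\mathcal R(F)$. The number of probes is an integer no larger than $k+1/2$. So for every $\epsilon>0$, some model with $k$ probes is within distance $\epsilon$ of $\mathcal R(F)$ for all $F$.

There are finitely many deterministic decision trees with at most $k$ probes and outputs in the given finite set. Probing models are mixtures of these trees, so the maps they compute form a closed set. Letting $\epsilon\to0$ shows that $\mathcal R$ belongs to it. The same argument applies to non-adaptive trees. $\square$

### B.3 Proof of Property 3 (Compact INRs)

Regard a signal as a string of $M=bR$ bits, and take $\beta=\Theta(\log R)$ from Theorem A. The inputs $U,V$ of that theorem assign to each pixel $x$ two strings $U(x),V(x)\in\{0,1\}^{b\beta}$. The $b$ bits of $F(x)$ are the inner products modulo 2 of their corresponding pieces of length $\beta$.

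Write $x=(x',x'')$, with halves of $n/2$ bits. We build an INR for $F$ whose architecture does not depend on $U$ or $V$. Values needed later are carried forward by identity weights.

1. Layer 1 copies $x$.
2. Layer 2 contains the $2\sqrt R$ indicators $\mathbb 1[x'=i]$ and $\mathbb 1[x''=j]$.
3. Layer 3 contains, for each $j\in\{0,1\}^{n/2}$ and $c\le b\beta$, the binary neuron
$$\mathrm{ReLU}\Big(\sum_iU_c(i,j)\,\mathbb 1[x'=i]+\mathbb 1[x''=j]-1\Big).$$
4. Layer 4 sums these over $j$. It contains only $x$ and $U(x)$.
5. Layers 5 to 7 compute $V(x)$ in the same way.
6. A block from Lemma 1 computes the inner products over groups of at most $\lceil\sqrt\beta\rceil$ coordinates. A second block adds them modulo 2 and returns the word $F(x)$. Both have $2^{O(\sqrt\beta)}=R^{o(1)}$ neurons.
7. The last affine map is the identity.

This INR has constant depth, $O(\sqrt R\log R)$ neurons and $O(R\log R)$ parameters.

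Alice simulates agents 2 to 4, whose weights depend only on $U$. Bob simulates agents 5 to $L-1$, whose weights depend only on $V$. As in Appendix B.1, they announce their agents' broadcasts and the messages across layers $1$, $4$ and $L-1$. These layers have $O(\log R)$ neurons, so the protocol has $C=O(k\log R)$ bits. Theorem A gives an algorithm that reads $O(k)$ bits of the signal, and each bit costs at most one probe.

If agent $j$ may broadcast $k(w_{j-1}+w_j)$ words, then $C=O(k\sqrt R\log R)$. Theorem A then gives $O(k\sqrt R)$ probes. $\square$
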